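\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{A short proof of the Gianfelice--Scola consensus theorem for finitely
many agents with local average random interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the random version of Krause's model introduced by Gianfelice and
Scola. Each of $N$ agents repeatedly averages, with fixed positive weights, the
opinions it receives, and each communication channel is open with a probability
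that is a non-increasing function of the distance between the opinions at its
ends. Their main theorem amounts to the following: if this probability is
positive at the largest initial distance, then consensus is reached almost
surely and geometrically fast. We prove it in a few lines, by looking only at
an i.i.d.\ sequence of occasions on which one fixed agent is heard by everybody.
The proof needs no coefficient of ergodicity, martingale or correlation
inequality. By a separate short argument we correct the constant in the
original rate estimate, and we obtain a rate that depends on the smallest weight
and on the above probability, but not on $N$.
\end{abstract}

\tableofcontents

\bigskip

\begin{description}
\item[AMS subject classification:] {\small 91D30, 60J20.}

\item[Keywords and phrases:] {\small Opinion dynamics, consensus, random
averaging, monotone coupling, geometric convergence.}
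\end{description}

\section{Introduction, notations and results}

A basic question in opinion dynamics is whether individuals who listen mostly to
like-minded peers can end up agreeing \cite{CFL}. In some models opinions change
through random pairwise encounters \cite{DNAW}. In others, such as Krause's
\cite{Kr}, all the agents move at once to an average of the opinions close to
their own. Gianfelice and Scola \cite{GS} combine the two features: the averages
are simultaneous, but they are taken along a random directed graph, drawn anew
at each step with a law that depends on the opinions.

The main theorem of \cite{GS} gives a condition on the initial opinions under
which a finite system reaches consensus. The argument given there bounds the
contraction of the spread of the opinions by a coefficient of ergodicity
$\gamma$ and treats the spread as a supermartingale. It then compares the
conditional law of the graph with a Bernoulli measure through Holley's
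inequality, iterates the resulting conditional estimates, and concludes with the
Borel--Cantelli lemma.

Once the opening probabilities are known to be bounded from below, almost sure
consensus can also be deduced from general theorems on adapted sequences of
stochastic matrices. One is due to Lu, Atay and Jost \cite[Theorem 3.1]{LAJ},
extending work of Liu, Lu and Chen \cite{LLC}. It rests on the theory of products
of indecomposable aperiodic matrices and on the conditional Borel--Cantelli
lemma. Another is due to Touri and Langbort \cite[Theorem 1]{TL}, who apply
martingale convergence to weighted sums of the ordered opinions. Neither theorem
states a rate.

In this paper we give a direct proof. We generate the graphs from independent
uniform variables and observe that, whenever $N-1$ prescribed ones among them
are small, agent $1$ is heard by everybody, whatever the state of the system.
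The spread is therefore bounded, path by path, by a product of i.i.d.\ two-valued
factors. This gives consensus and a geometric rate at once, without any
conditioning.

The ingredients are classical. Contraction by a stochastic matrix with a
positive column goes back to Markov and Doeblin (see \cite{Se}), and the coupling
through uniform variables is standard in percolation \cite{Gr}. Waiting for a
recurrent shrinking event is a familiar device in randomized consensus; the
argument closest to ours that we know of is that of Rossi and Frasca
\cite[Theorem 8]{RF}, who use a state-dependent sequence of updates in a
nearest-neighbour model. The monotonicity of the spread, the idea of comparing
with a Bernoulli graph and the agents heard by everybody, called \emph{pivots},
all appear in \cite{GS}. Our point is that, when the comparison is made
pathwise, one fixed pivot and one time step suffice.

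The rest of this section describes the model and the results. The whole proof of
the main theorem is in Section \ref{sec:proof}, and does not depend on anything
after it.

\subsection{Notations}

Let $N\geq2$, $\V:=\{1,\dots,N\}$ and $\mathbf{E}:=\V\times\V$. We set
\[
\Xi:=[0,1]^{\V},\qquad
\Omega:=\{\omega\in\{0,1\}^{\mathbf{E}}:\omega_{v,v}=1\text{ for all }v\in\V\}.
\]
If $\omega_{u,v}=1$, the edge $(u,v)$ is \emph{open} and $v$ \emph{hears} $u$.
The set $\Omega$ is ordered componentwise. Its largest element is denoted by
$\bar{1}$, and its smallest, in which only the loops are open, by $\bar{0}$. For
$X\in\mathbb{R}^{\V}$ we write $\Vert X\Vert:=\max_{v}|X_{v}|$ and call
$W(X):=\max_{v}X_{v}-\min_{v}X_{v}$ the \emph{spread} of $X$. Finally,
$a\wedge b:=\min\{a,b\}$.

\subsection{Description of the model and results}

\subsubsection{Beliefs dynamics}

As in \cite{GS}, we fix weights $r_{u,v}\in(0,1]$, $(u,v)\in\mathbf{E}$, with
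$r_{v,v}=1$. We put $r:=\min_{u,v}r_{u,v}$. Starting from $X(0)=X^{0}\in\Xi$ and
$\omega(0)=\omega^{0}\in\Omega$, the opinions, or \emph{beliefs}, evolve by
\begin{equation}
X_{v}(t+1)=\sum_{u\in\V}P_{v,u}(\omega(t))X_{u}(t),\qquad
P_{v,u}(\omega):=\frac{r_{u,v}\omega_{u,v}}{\sum_{w\in\V}r_{w,v}\omega_{w,v}}.
\label{evX}
\end{equation}
The matrix $P(\omega)$ is stochastic. Since the denominator lies in $[1,N]$,
\begin{equation}
\frac{r_{u,v}\omega_{u,v}}{N}\leq P_{v,u}(\omega)\leq r_{u,v}\omega_{u,v}.
\label{P}
\end{equation}
We abbreviate $W(t):=W(X(t))$.

\subsubsection{Communication channels dynamics}

Let $p:[0,1]\to[0,1]$ be non-increasing, with $p(0)=1$. Given the history up to
time $t$, the edges at time $t+1$ are independent, and $(u,v)$ is open with
probability $p(|X_{u}(t)-X_{v}(t)|)$. As in \cite[Algorithm 2]{GS}, we realize
this law by taking independent variables $U_{u,v}(t)$, $(u,v)\in\mathbf{E}$,
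$t\geq1$, uniform on $[0,1]$, and setting
\begin{equation}
\omega_{u,v}(t+1):=\mathbf{1}\{U_{u,v}(t+1)\leq p(|X_{u}(t)-X_{v}(t)|)\}.
\label{evomega}
\end{equation}
The same variables define an i.i.d.\ sequence $\{\eta(t)\}_{t\geq1}$ in $\Omega$:
\begin{equation}
q:=p(W(X^{0})),\qquad
\eta_{u,v}(t):=\mathbf{1}\{U_{u,v}(t)\leq q\}\quad(u\neq v).
\label{eta}
\end{equation}

\subsubsection{Results for the finite system}

The hypothesis of \cite{GS} is expressed through the number
$\Gamma=\Gamma(W(X^{0})):=\E[\gamma(\eta(1))]$, where\footnote{In \cite{GS} the
product defining the Bernoulli measure formally runs over the loops as well. We
read it as a probability measure on $\Omega$, as its use in a stochastic
comparison requires, and $\Gamma$ always refers to this normalization. Keeping
the loop factors would multiply $\Gamma$ by $q^{N}$ and leave the hypothesis
$\Gamma>0$ unchanged.}
\begin{equation}
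\gamma(\omega):=\min_{u\neq v}\sum_{w,z\in\V}
\big(P_{u,w}(\omega)P_{v,z}(\omega)\big)\wedge
\big(P_{u,z}(\omega)P_{v,w}(\omega)\big).
\label{gamma}
\end{equation}
The following is \cite[Theorem 1]{GS}, together with an explicit geometric rate.

\begin{theorem}
\label{main}
Let $\omega^{0}\in\Omega$ be arbitrary and let $X^{0}\in\Xi$ satisfy
$\Gamma(W(X^{0}))>0$. Then $q>0$, and $X(t)$ converges almost surely to
$X^{\infty}=(x,\dots,x)$ for some random $x\in[0,1]$. Moreover, for $t\geq1$,
\begin{equation}
\E\Vert X(t)-X^{\infty}\Vert\leq\E[W(t)]\leq
W(X^{0})\left(1-\frac{r\,q^{N-1}}{N}\right)^{t-1}.
\label{rate}
\end{equation}
\end{theorem}

In particular, the law of $X(t)$ converges weakly to a measure carried by the
consensus configurations. Corollary \ref{cor} deduces the convergence of the
Markov chain $(X(2t-2),X(2t-1))$ and, if $p$ is continuous at $0$, that of
$(X(t),\omega(t))$.

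The theorem of \cite{GS} specifies no constant for the rate, but its proof
displays the bound $\E[W(t)]\leq W(X^{0})(1-\Gamma)^{t}$. In Proposition
\ref{sharp} we show that, for every $N\geq5$, this bound fails for some data,
even with exponent $t-1$. With that exponent it always holds if $\Gamma$ is
replaced by $\Gamma/N$, and the factor $1/N$ is optimal up to a factor $4$.

\subsubsection{Results for the very large system}

In Proposition \ref{uniform} we show that, for $q>0$, the number $q^{N-1}/N$ in
(\ref{rate}) can be replaced by a positive constant depending only on $q$. The
system with infinitely many agents and the monokinetic limit, which are the
subject of separate results of \cite{GS}, are not treated here.

\section{Finite system evolution}

\subsection{Emergence of consensus}
\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $q$ were $0$, then $P(\eta(1))$ would almost surely be the identity matrix,
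and (\ref{gamma}) would give $\Gamma=0$. So $q>0$.

Let $I(t):=[\min_{v}X_{v}(t),\max_{v}X_{v}(t)]$, an interval of length $W(t)$.
New beliefs are averages of old ones, so $I(t+1)\subseteq I(t)$. The thresholds
in (\ref{evomega}) are therefore never smaller than $q$, whence
\begin{equation}
\omega(t)\geq\eta(t),\qquad t\geq1.
\label{dom}
\end{equation}

Put $a:=r/N$ and $\xi_{t}:=\prod_{v\neq1}\eta_{1,v}(t)$. The $\xi_{t}$ are
independent Bernoulli variables of mean $q^{N-1}$. If $\xi_{t}=1$, then by
(\ref{dom}) and (\ref{P}) each average in (\ref{evX}) gives weight at least $a$
to $X_{1}(t)$, so that
\[
X_{v}(t+1)\in aX_{1}(t)+(1-a)I(t)\qquad\text{for all }v\in\V.
\]
The right-hand side is an interval of length $(1-a)W(t)$ which does not depend
on $v$. Hence $W(t+1)\leq(1-a\xi_{t})W(t)$ for all $t\geq1$, and
\begin{equation}
W(t)\leq W(X^{0})\prod_{s=1}^{t-1}(1-a\xi_{s}).
\label{path}
\end{equation}
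Taking expectations gives the second inequality in (\ref{rate}). Almost surely
$\xi_{s}=1$ infinitely often, so the nested compact intervals $I(t)$ shrink to a
point $x$. Since $x$ and $X_{v}(t)$ both lie in $I(t)$, we have
$|X_{v}(t)-x|\leq W(t)\to0$ for every $v$.
\end{proof}

\begin{remark}
The rate is also geometric almost surely: by (\ref{path}) and the strong law of
large numbers, $\limsup_{t}W(t)^{1/t}\leq(1-a)^{q^{N-1}}<1$. Note too that
$\Gamma>0$ is equivalent to $q>0$, because
$\Gamma\geq q^{N(N-1)}\gamma(\bar{1})$ and $\gamma(\bar{1})>0$.
\end{remark}

\begin{remark}
For $q>0$ the proof also covers the asynchronous variant left aside in the
introduction of \cite{GS}. There, at each step a single edge, chosen uniformly in
$\mathbf{E}$ and independently of everything else, is updated by
(\ref{evomega}), and the others keep their state. Split the times $t\geq1$ into
blocks of length $N-1$. Independently for each block, with probability
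$b:=(q/N^{2})^{N-1}$, the chosen edges are $(1,2),\dots,(1,N)$, in this order,
and their uniform variables are at most $q$. At the last time of such a block
everybody hears agent $1$. So consensus is reached almost surely, and
$\E[W(k(N-1)+1)]\leq W(X^{0})(1-ab)^{k}$ for $k\geq0$.
\end{remark}

\subsection{Convergence of the associated Markov chains}

\begin{corollary}
\label{cor}
Under the hypotheses of Theorem \ref{main}, $(X(2t-2),X(2t-1))$ converges to
$(X^{\infty},X^{\infty})$ almost surely, and geometrically fast in $L^{1}$. If
$p$ is continuous at $0$, then $(X(t),\omega(t))$ converges to
$(X^{\infty},\bar{1})$ in probability. If $1-p(s)\leq Cs$ on $[0,1]$ for some
$C$, in particular if $p$ is concave, then $\Pb\{\omega(t)\neq\bar{1}\}$ decays
geometrically as well.
\end{corollary}

\begin{proof}
The first claim is immediate from Theorem \ref{main}. By (\ref{evomega}) and a
union bound,
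\[
\Pb\{\omega(t+1)\neq\bar{1}\}\leq N^{2}\,\E[1-p(W(t))].
\]
If $p$ is continuous at $0$, this tends to $0$ by dominated convergence. If
$1-p(s)\leq Cs$, it is at most $CN^{2}\E[W(t)]$. A concave $p$ satisfies
$p(s)\geq(1-s)p(0)+sp(1)\geq1-s$.
\end{proof}

\begin{remark}
Continuity at $0$ cannot be dropped. Take $N=2$, $r_{1,2}=r_{2,1}=1/2$,
$X^{0}=(0,1)$ and $p=1/2$ on $(0,1]$. Each step multiplies $X_{2}-X_{1}$ by $1$,
$2/3$ or $1/3$. The two beliefs never coincide, so
$\Pb\{\omega(t)=\bar{1}\}=1/4$ for all $t\geq1$.
\end{remark}

\subsection{Estimates of $\E[W(t)]$ in terms of $\Gamma$}

To compare our rate with the one displayed in \cite{GS}, we take into account
all the common neighbours of two agents instead of one pivot. Set
\[
c_{w}^{u,v}(\omega):=(r_{w,u}\omega_{w,u})\wedge(r_{w,v}\omega_{w,v}),\qquad
\delta(\omega):=\frac{1}{N}\min_{u\neq v}\sum_{w\in\V}c_{w}^{u,v}(\omega)\in[0,1],
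\]
and $\kappa:=\E[\delta(\eta(1))]$. The next lemma is the classical estimate of
Dobrushin and Hajnal (see \cite{Se}) combined with (\ref{dom}).

\begin{lemma}
\label{kappa}
For $t\geq1$, $\E[W(t)]\leq W(X^{0})(1-\kappa)^{t-1}$.
\end{lemma}

\begin{proof}
Fix $t\geq1$ and $u\neq v$. Write $I(t)=[m,M]$ and
$c_{w}:=c_{w}^{u,v}(\eta(t))$. By (\ref{dom}) and (\ref{P}), both
$P_{u,w}(\omega(t))$ and $P_{v,w}(\omega(t))$ are at least $c_{w}/N$. Thus
\[
M-X_{u}(t+1)\geq\sum_{w}\frac{c_{w}}{N}(M-X_{w}(t)),\qquad
X_{v}(t+1)-m\geq\sum_{w}\frac{c_{w}}{N}(X_{w}(t)-m).
\]
Adding these gives $X_{u}(t+1)-X_{v}(t+1)\leq(1-\delta(\eta(t)))W(t)$. Now
maximize over $u\neq v$, iterate, and use the independence of the $\eta(t)$.
\end{proof}

\begin{proposition}
\label{sharp}
For all initial data and all $t\geq1$,
\begin{equation}
\E[W(t)]\leq W(X^{0})\left(1-\frac{\Gamma}{N}\right)^{t-1}.
\label{GammaN}
\end{equation}
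Conversely, for every $N\geq2$ and $c>4/N$ there are positive weights, an affine
function $p$ and initial data such that $\Gamma>0$ and
$\E[W(2)]>W(X^{0})(1-c\,\Gamma)$.
\end{proposition}

\begin{proof}
A sum of minima is at most the minimum of the sums. So, at any $\omega$,
(\ref{P}) gives
\[
\sum_{z}(P_{u,w}P_{v,z})\wedge(P_{u,z}P_{v,w})\leq P_{u,w}\wedge P_{v,w}\leq
c_{w}^{u,v}.
\]
Hence $\gamma\leq N\delta$ and $\Gamma\leq N\kappa$, and (\ref{GammaN}) follows
from Lemma \ref{kappa}.

For the converse, given $q\in(0,1)$, take
\[
p(s)=1-(1-q)s,\qquad X^{0}=(1,0,\dots,0),\qquad\omega^{0}=\bar{0}.
\]
Let $r_{u,1}=q^{N}$ for $u\neq1$, and let all other weights be $1$. Then
$W(X^{0})=1$, $p(W(X^{0}))=q$ and $X(1)=X^{0}$. Agent $1$ hardly moves:
$X_{1}(2)\geq(1+Nq^{N})^{-1}\geq1-Nq^{N}$. The agents $v\geq2$ all hear each
other at time $1$, because $p(0)=1$. Thus $X_{v}(2)=\omega_{1,v}(1)/N$ for
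$v\geq2$, and $\E[\min_{v\geq2}X_{v}(2)]=q^{N-1}/N$. It follows that
\[
1-\E[W(2)]\leq q^{N-1}\left(\frac{1}{N}+Nq\right).
\]

Let $\sigma\in\Omega$ be the star whose open edges are the loops and the edges
$(1,v)$. Since $P_{v,1}(\sigma)\geq1/2$ for all $v$, the term $w=z=1$ in
(\ref{gamma}) gives $\gamma(\sigma)\geq1/4$. Therefore
\[
\Gamma\geq\tfrac{1}{4}\,\Pb\{\eta(1)=\sigma\}
=\tfrac{1}{4}\,q^{N-1}(1-q)^{(N-1)^{2}}.
\]
Consequently $\limsup_{q\downarrow0}(1-\E[W(2)])/\Gamma\leq4/N<c$, and any
sufficiently small $q$ will do.
\end{proof}

\begin{remark}
The derivation of the constant $\Gamma$ in \cite{GS} uses that $\gamma$ is
non-decreasing on $\Omega$, which is not the case. If all weights are $1$ and
$A_{v}$ is the set of agents heard by $v$, then
$\gamma=\min_{u\neq v}|A_{u}\cap A_{v}|^{2}/(|A_{u}||A_{v}|)$. For $N=4$ this
equals $1/4$ at the star $\sigma$, and drops to $1/6$ when the edge $(3,2)$ is
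opened too. By contrast, the event that everybody hears agent $1$ is increasing.
\end{remark}

\begin{remark}
The proofs of (\ref{dom}) and (\ref{GammaN}) do not use that the weights
$r_{u,v}$, $u\neq v$, are positive. So $\Gamma>0$ implies almost sure consensus
at geometric rate even if some of them vanish: $W(t)$ is non-increasing and its
mean tends to $0$ geometrically, so the intervals $I(t)$ again shrink to a point.
\end{remark}

\section{Very large system evolution}

The constant in (\ref{rate}) deteriorates as $N$ grows. The one in Lemma
\ref{kappa} does not, as long as $r$ and $q$ are fixed. To see this we use
Hoeffding's inequality \cite[Theorem 1]{Ho}: if $K$ is binomial with parameters
$N$ and $\theta$, then $\Pb\{K\leq N(\theta-s)\}\leq e^{-2Ns^{2}}$ for $s>0$.

\begin{proposition}
\label{uniform}
Suppose $q=p(W(X^{0}))>0$. There is $c(q)>0$, depending only on $q$, such that
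for all $N\geq2$, $\omega^{0}\in\Omega$ and $t\geq1$,
\[
\E[W(t)]\leq W(X^{0})\,(1-r\,c(q))^{t-1}.
\]
\end{proposition}

\begin{proof}
For $u\neq v$, let $K_{u,v}$ be the number of $w\in\V$ such that
$U_{w,u}(1)\leq q$ and $U_{w,v}(1)\leq q$. It is binomial with parameters $N$ and
$q^{2}$, and $\delta(\eta(1))\geq\frac{r}{N}\min_{u\neq v}K_{u,v}$. Let
$s_{N}:=\sqrt{2(\log N)/N}$. By Hoeffding's inequality and a union bound, this
minimum exceeds $N(q^{2}-s_{N})$ with probability at least $1-N^{-2}$. Hence
$\kappa\geq r(q^{2}-s_{N}-N^{-2})$. Also $\delta(\eta(1))\geq r\xi_{1}/N$, so
$\kappa\geq rq^{N-1}/N$. By Lemma \ref{kappa} we may therefore take
\[
c(q):=\inf_{N\geq2}\max\left\{\frac{q^{N-1}}{N},\;q^{2}-s_{N}-N^{-2}\right\}.
\]
This is positive, since the maxima are positive and tend to $q^{2}$ as
$N\to\infty$.
\end{proof}

\end{document}
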